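# First-Order Optimal Change Detection for Dependent Data Streams with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how quickly a change in $K$ dependent data streams can be detected when every single observation is protected by $\varepsilon$-differential privacy. The streams may be correlated with each other and over time. We fix $K$ and $\varepsilon$, and assume stationary ergodic pre- and post-change laws $P_0,P_1$ with $P_0$ known. We also impose mixing conditions, which we verify for hidden Markov models with a finite or a stable linear Gaussian state. As the required average run length $\gamma$ grows, the smallest worst-case conditional delay, in Pollak's sense, is $(1+o(1))\log\gamma/I_\varepsilon$, where

$$I_\varepsilon=\inf_Q\{H(Q\|P_0)+\varepsilon\,\bar d(P_1,Q)\}.$$

Here $Q$ ranges over stationary laws, $H$ is the relative entropy rate, and $\bar d$ is Ornstein's distance. For finite-state models the same formula holds for Lorden's delay. One procedure attains the limit for every admissible $P_1$, without knowing $P_1$ or the affected streams. Examples show that, under dependence, using only the likelihood ratio or forgoing a trusted fusion center can each increase the delay by an arbitrarily large factor.

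## I. Introduction

A sequential change detector should raise an alarm soon after the distribution of its data changes, and rarely before. Without privacy, the best tradeoff is known in great generality. If the mean time to a false alarm is at least $\gamma$, the optimal delay is asymptotic to $\log\gamma/I$, where $I$ is a Kullback–Leibler information number. Lorden [3] proved this for independent observations, and Lai [5] extended it to a wide class of dependent models.

Zhang, Xie and Zhang [1] posed the multi-stream problem under differential privacy, taking one observation of one stream as the unit of privacy. They add Laplace noise to a sum of CUSUM statistics and bound its run length and delay. They give no lower bound on the delay, and they require independence both across streams and over time. Sensors in a common network often satisfy neither requirement.

We prove a private counterpart of Lai's theorem. For a fixed number of stationary ergodic streams, under the mixing conditions of Section II, the optimal delay is asymptotic to $\log\gamma/I_\varepsilon$. The formula for $I_\varepsilon$ describes the cheapest way to explain the post-change data as a false alarm. One rewrites entries, at a price of $\varepsilon$ nats each, until the data follow some law $Q$. One then pays $H(Q\|P_0)$ nats per time step for $Q$ to arise by chance.

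The formula has several consequences that are specific to dependent data.

- As $\varepsilon\downarrow0$, the ratio $I_\varepsilon/\varepsilon$ tends to $\bar d(P_1,P_0)$. Ornstein's distance therefore sets the speed of detection under strong privacy.
- The likelihood ratio is no longer sufficient. Redundant sensors that do not enter it can remove almost the whole cost of privacy.
- When a slowly switching binary chain doubles its switching rate, privacy is asymptotically free at every fixed $\varepsilon$. Truncated one-step log-likelihood ratios keep only an $O(\varepsilon)$ fraction of the information.
- For data independent over time, a change that preserves each stream's marginal law is detected at a rate of order $\varepsilon$ with a trusted center. Without one, the rate is $O(\varepsilon^2)$.

Section II gives the model and assumptions. Section III constructs the procedure, analyzes it, and proves the matching lower bound. Section IV derives the consequences, and Section V concludes.

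### A. Related Work

Non-private optimality theory covers general dependent models [5] and hidden Markov models [6]. Private change detection was studied by Cummings et al. [8]. Xie and Zhang [2] analyzed a private CUSUM for one i.i.d. stream and left the tight lower bound open. The procedure in [1] combines their method with Mei's sum of CUSUMs [17].

The closest results concern private testing with i.i.d. data. Canonne et al. [9] showed that clamped likelihood ratios are optimal up to constant factors. The exact rate $\inf_q\{\mathrm{KL}(q\|f_0)+\varepsilon\,\mathrm{TV}(f_1,q)\}$ was found by Azize et al. [10] for Bernoulli laws and by Jacobsen et al. [11] in general. Our constant reduces to theirs for one i.i.d. stream, and our contribution is the dependent case. From these works we take two ideas: coupling to an intermediate law, and adding noise once per batch. Lalanne et al. [12] used couplings to bound the error of private tests between Markov chains.

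The duality between Lipschitz functions and the sum of relative entropy and transport cost is developed by Dupuis and Mao [13]. We need a version for processes. The distance $\bar d$ is Ornstein's [14], and condition (A1) weakens one of the hypermixing conditions in [15]. Separations between central and two-party privacy go back to McGregor et al. [16].

## II. Problem Setup and Preliminaries

At time $t\ge1$ we observe a *row* $X_t=(X_t^1,\dots,X_t^K)$ whose entries lie in a standard Borel space $\mathcal X$. For arrays $x,y$ of equal size, $d(x,y)$ is the number of entries in which they differ.

**Definition 1** ($\varepsilon$-DP detection [1]). A randomized stopping time $\mathcal T$ is $\varepsilon$-DP if
$$\mathbf P(\mathcal T=n\mid x)\le e^\varepsilon\,\mathbf P(\mathcal T=n\mid y)$$
for every $n$ and all arrays $x,y$ of $n$ rows with $d(x,y)=1$.

Taking $K=1$ with vector-valued entries gives the variant that protects whole rows.

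Let $P_0\ne P_1$ be stationary laws for the sequence of rows, and write $P^{(n)}$ for the law of $n$ consecutive rows. The set of affected streams is part of $P_1$. We do not assume absolute continuity.

Let $(\mathcal F_t)$ be a filtration to which the data are adapted; it may include hidden states. The procedure's own randomness is independent of this filtration. Under $\mathbf P_\infty$ the data follow $P_0$. The law $\mathbf P_\tau$ agrees with $\mathbf P_\infty$ on $\mathcal F_\tau$, and afterwards the data approach $P_1$ in the sense of (A3) below.

We use the average run length $\mathrm{ARL}(\mathcal T)=\mathbf E_\infty\mathcal T$ and the delays of Pollak [4] and Lorden [3]:
$$\mathrm{CADD}(\mathcal T)=\sup_{\tau\ge0}\mathbf E_\tau[\mathcal T-\tau\mid \mathcal T>\tau],$$
$$\mathrm{WADD}(\mathcal T)=\sup_{\tau\ge0}\operatorname{ess\,sup}\mathbf E_\tau[\mathcal T-\tau\mid X_{1:\tau},\,\mathcal T>\tau].$$
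Clearly $\mathrm{CADD}\le\mathrm{WADD}$.

The definition of WADD in [1] does not condition on $\mathcal T>\tau$. This makes no difference for nonrandomized rules, but for randomized rules it excludes any nontrivial lower bound. A rule could stop at time 1 with probability $1-p$ and otherwise run a detector with ARL $\gamma/p$. Its unconditioned delay would be $1+O(p\log(\gamma/p))$, which tends to 1 as $p\to0$. Our upper bound on WADD also bounds the quantity used in [1].

**Standing assumptions.** Both $P_0$ and $P_1$ are ergodic and satisfy (A1), and (A2) and (A3) hold. In (A2) and (A3), $f$ is any measurable function of a sequence of rows with values in $[0,1]$. The exceptional null sets there do not depend on $f$.

**(A1)** For every $r>1$ there are $\ell\ge0$ and $C\ge1$ such that
$$E\prod_{j=1}^Jf_j\le C^J\prod_{j=1}^J(Ef_j^r)^{1/r}$$
whenever the bounded functions $f_j\ge0$ depend on disjoint finite time intervals with at least $\ell$ steps between any two.

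**(A2)** There are integrable adapted variables $V_t\ge0$ and constants $0<\rho<1$, $\beta>0$ with $\mathbf E_\infty[V_{t+1}\mid\mathcal F_t]\le\rho V_t+\beta$. For every $r>1$ there are $\ell$ and $c>0$ such that, for all $t$ and $f$,
$$\mathbf E_\infty[f(X_{t+\ell+1},\dots)\mid\mathcal F_t]\ge c\,e^{-V_t}(E_{P_0}f)^r .$$

**(A3)** There are $\ell$ and $C$ such that, for all $\tau$ and $f$,
$$\mathbf E_\tau[f(X_{\tau+\ell+1},\dots)\mid\mathcal F_\tau]\le C\,e^{V_\tau}(E_{P_1}f)^{1/2}.$$

We call the change *uniform* if (A3) holds without the factor $e^{V_\tau}$. This is the case, for example, when the post-change data are a fresh sample from $P_1$.

**Lemma 1** (Models covered). Let $\Theta$ be a stationary Markov chain. Given $\Theta$, let the rows be independent, with $X_t$ drawn from a fixed kernel at $\Theta_t$. Suppose that either

1. $\Theta$ is finite, irreducible and aperiodic; or
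2. $\Theta_{t+1}=A\Theta_t+w_t$, with i.i.d. Gaussian $w_t$, spectral radius of $A$ below one, and nonsingular stationary covariance.

Then $X$ is ergodic and satisfies (A1) and (A2). If $P_0,P_1$ are two such models on the same state space, and the state continues from $\Theta_\tau$ under the new dynamics, then (A3) holds. In case 1 the change is uniform.

This class contains i.i.d. rows with arbitrary dependence across streams, irreducible aperiodic finite Markov chains, and stable Gaussian vector ARMA processes.

*Proof.* Both kinds of chain are mixing, so $X$ is ergodic. Let $\mathcal F_t$ include the states up to time $t$. In case 2, choose affine coordinates in which the stationary law is standard normal. In case 1, set $|\theta|=0$ for every state.

Let $k_j(\theta,\theta')$ be the $j$-step transition density with respect to the stationary law. For every $\eta>0$ and all large $j$,
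$$|\log k_j(\theta,\theta')|\le\eta(1+|\theta|^2+|\theta'|^2).\tag{1}$$
In case 1 this holds because $k_j\to1$. In case 2 it holds because the $j$-step law is $N(A^j\theta,\ I-A^j(A^j)^\top)$ and $A^j\to0$.

Consider the states and rows on intervals $[a_j,b_j]$. Their joint law has density $\prod_jk_{a_{j+1}-b_j}(\Theta_{b_j},\Theta_{a_{j+1}})$ with respect to the product of their marginal laws. For long gaps, (1) gives
$$E\prod_j f_j\le\prod_jE\big[f_j\,e^{\eta(1+|\Theta_{a_j}|^2+|\Theta_{b_j}|^2)}\big].$$
Hölder's inequality with small $\eta$ proves (A1).

In case 1, take $V_t=0$. In case 2, take $V_t=\Theta_t^\top R\,\Theta_t\ge|\Theta_t|^2$, where $R=\sum_{j\ge0}(A^j)^\top A^j$. The drift condition follows from $A^\top RA=R-I$.

Write $\Theta'=\Theta_{t+\ell}$. By (1), the conditional expectation in (A2) is at least $e^{-\eta(1+V_t)}E[fe^{-\eta|\Theta'|^2}]$. Hölder's inequality and $f^r\le f$ give
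$$(Ef)^r\le E[fe^{-\eta|\Theta'|^2}]\,\big(Ee^{\eta|\Theta'|^2/(r-1)}\big)^{r-1}.$$
This proves (A2) for small $\eta$.

For (A3), apply (1) to the post-change chain and use the Cauchy–Schwarz inequality. The squared norm of $\Theta_\tau$ in that chain's coordinates is at most a constant times $1+V_\tau$, so a small $\eta$ again suffices. ∎

For laws $\mu,q$ on arrays of the same size, let $W(\mu,q)=\inf E\,d(X,Y)$, the infimum being over couplings. For stationary laws, let $\bar d(P,Q)=\inf E\,d(X_1,Y_1)$, the infimum being over stationary couplings. Put
$$H(Q\|P_0)=\limsup_{n\to\infty}\frac1n\mathrm{KL}(Q^{(n)}\|P_0^{(n)}).$$

**Definition 2** (Private information number).
$$I_\varepsilon=I_\varepsilon(P_1\|P_0)=\inf_{Q\text{ stationary}}\big\{H(Q\|P_0)+\varepsilon\,\bar d(P_1,Q)\big\}.$$

Taking $Q=P_0$ shows that $I_\varepsilon\le\varepsilon K$.

For a bounded measurable function $u$ of $m$ consecutive rows, we call $m$ its *window*. Its *sliding sum* is
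$$U_n(x)=\sum_{i=0}^{n-m}u(x_{i+1:i+m}),$$
with $U_n=0$ for $n<m$.

**Lemma 2.** Let $P$ be ergodic and satisfy (A1). For each such $u$ and each $\delta>0$, there are $c>0$ and $C'$ with $P(|U_n-nEu|>\delta n)\le C'e^{-cn}$ for all $n$.

*Proof.* Assume $|u|\le1$, and take $\ell,C$ from (A1) with $r=2$. Place $J=\lfloor n/(L+\ell)\rfloor$ intervals of length $L$ in $[1,n]$, separated by gaps of length $\ell$. Call an interval *bad* if its sliding sum differs from $L\,Eu$ by more than $\delta L/2$. By the ergodic theorem, the probability $p_L$ of this event tends to zero.

For large $L$ and then large $n$, a deviation above $\delta n$ forces at least $\delta J/8$ bad intervals. Applying (A1) to $f_j=\exp(s\mathbf 1\{\text{interval }j\text{ is bad}\})$ bounds the probability of this by
$$\big[Ce^{-s\delta/8}(1+p_Le^{2s})^{1/2}\big]^J.$$
The bracket is below $1/2$ if we choose first $s$ and then $L$ large. ∎

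## III. Proposed Method: DP-BLOCK-CUSUM

The procedure replaces the log-likelihood ratio by statistics that have low sensitivity and still control false alarms. Let $\mathcal L_n$ be the set of measurable functions $g$ of $n$ rows with $|g(x)-g(y)|\le\varepsilon d(x,y)$. For $g\in\mathcal L_n$, define
$$\Phi_n(g)=E_{P_1}g-\log E_{P_0}e^g.$$

**Definition 3.** A function $u$ is a *score* if its sliding sums satisfy $U_n\in\mathcal L_n$ and $E_{P_0}e^{U_n}\le1$ for all $n$.

**Lemma 3.** Fix $r>1$, and let $\ell,C$ be the constants of (A1) for $P_0$. Let $f$ be a bounded function of $m$ rows with $E_{P_0}e^f=1$, and set
$$u=\frac{f/r-\log C}{m+\ell}.\tag{2}$$
Then $E_{P_0}e^{U_n}\le1$ for all $n$. If $f\in\mathcal L_m$, then $u$ is a score.

*Proof.* Group the windows by their starting time modulo $m+\ell$. Then $U_n$ is the average of $m+\ell$ sums. Each is a sum of terms $f/r-\log C$ over $\ell$-separated windows, so by (A1) its exponential has mean at most one. Convexity of the exponential gives the first claim. The second holds because each entry lies in at most $m$ windows. ∎

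The next lemma shows that a single countable list of scores achieves $I_\varepsilon$ against every alternative.

**Lemma 4** (Duality). There are scores $u_1,u_2,\dots$, depending only on $P_0$ and $\varepsilon$, such that for every stationary law $P_1$,
$$I_\varepsilon=\sup_iE_{P_1}u_i=\lim_{n\to\infty}\frac1n\sup_{g\in\mathcal L_n}\Phi_n(g).$$
No score has $P_1$-mean above $I_\varepsilon$. If $P_1\ne P_0$, then $I_\varepsilon>0$.

*Proof.* **Step 1: upper bounds.** The Donsker–Varadhan inequality states that $E_qg\le\mathrm{KL}(q\|\nu)+\log E_\nu e^g$. Hence, for $g\in\mathcal L_n$ and any coupling of $X\sim P_1^{(n)}$ with $Y\sim q$,
$$\Phi_n(g)\le\mathrm{KL}(q\|P_0^{(n)})+\varepsilon E\,d(X,Y).\tag{3}$$
Applying this to stationary couplings gives $\limsup_n n^{-1}\sup_g\Phi_n(g)\le I_\varepsilon$. A score with window $m$ has $\Phi_n(U_n)\ge(n-m+1)E_{P_1}u$, so its mean is at most $I_\varepsilon$.

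**Step 2: a formula for $H$.** Identify $\mathcal X$ with a Borel subset of the compact space $\{0,1\}^{\mathbb N}$, so that each entry is a sequence of bits. We may allow $Q$ to take values in this larger space, since any $Q$ with finite $H(Q\|P_0)$ is concentrated on $\mathcal X$-valued sequences.

Let $\mathcal U$ consist of all functions (2), over all $r$ and $m$, for which $f$ depends on finitely many bits. These functions are continuous. For every stationary $Q$,
$$H(Q\|P_0)=\sup_{u\in\mathcal U}E_Qu.\tag{4}$$
The inequality $\ge$ follows from Lemma 3 and the Donsker–Varadhan inequality. For the reverse, fix $r$ and $m$. The supremum of $E_Qu$ over $f$ equals
$$\frac{\mathrm{KL}(Q^{(m)}\|P_0^{(m)})/r-\log C}{m+\ell}.$$
Now let $m\to\infty$ and then $r\downarrow1$. In particular, (4) shows that $H(\cdot\|P_0)$ is weakly lower semicontinuous.

**Step 3: finite problems.** Keep the first $m$ bits of every entry in $m$ rows. Let $\mu_m$ and $\nu_m$ be the resulting laws under $P_1$ and $P_0$. On this finite set,
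$$D_m:=\max_g\{E_{\mu_m}g-\log E_{\nu_m}e^g\}=\min_q\{\mathrm{KL}(q\|\nu_m)+\varepsilon W(\mu_m,q)\},\tag{5}$$
where $g$ ranges over the $\varepsilon$-Lipschitz functions. To see this, write $-\log E_{\nu_m}e^g=\min_q\{\mathrm{KL}(q\|\nu_m)-E_qg\}$. Then apply the minimax theorem and Kantorovich duality.

We claim that $\liminf_m D_m/m\ge I_\varepsilon$. Pass to a subsequence attaining the lower limit. Let $q_m$ be a minimizer in (5), and take an optimal coupling of $\mu_m$ and $q_m$, padding the entries with zero bits. Concatenate independent copies of this coupling and shift time by a uniform element of $\{0,\dots,m-1\}$. The result is a stationary law $\lambda_m$ on pairs of sequences.

By compactness, a further subsequence converges weakly to a stationary law $\lambda$. Its first marginal is $P_1$, because a fixed window crosses a block boundary with probability $O(1/m)$. Call its second marginal $Q$. Since $d$ is lower semicontinuous,
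$$E_\lambda d(X_1,Y_1)\le\liminf W(\mu_m,q_m)/m.$$
For each $u\in\mathcal U$, continuity, Lemma 3 and the Donsker–Varadhan inequality give
$$E_Qu=\lim E_{q_m}U_m/m\le\liminf\mathrm{KL}(q_m\|\nu_m)/m.$$
By (4), the same bound holds for $H(Q\|P_0)$. Adding $\varepsilon$ times the bound on $E_\lambda d$ proves the claim. Since $D_m\le\sup_{g\in\mathcal L_m}\Phi_m(g)$, the claim and Step 1 establish the limit in the lemma.

**Step 4: the list.** Let $\mathcal G_m$ be the set of $\varepsilon$-Lipschitz functions in (5) that take values in $\varepsilon\mathbb Z$ and vanish at the zero array. This set is finite. Rounding down to $\varepsilon\mathbb Z$ preserves the Lipschitz property, because $d$ is integer valued. Thus some $g\in\mathcal G_m$ has $\Phi_m(g)\ge D_m-\varepsilon$.

List the scores (2) with $f=g-\log E_{P_0}e^g$, over all rational $r>1$, all $m$, and all $g\in\mathcal G_m$. For given $r$ and $m$, one of them has mean at least
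$$\frac{(D_m-\varepsilon)/r-\log C}{m+\ell}.$$
Letting $m\to\infty$ and then $r\downarrow1$ gives $\sup_iE_{P_1}u_i\ge I_\varepsilon$.

**Step 5: positivity.** If $P_1\ne P_0$, choose an indicator $u$ with window $m$ such that $E_{P_1}u-E_{P_0}u=2\delta>0$. Take $c,C'$ from Lemma 2 for $P_0$, and put $s=\min\{\varepsilon/m,c\}$. Then $sU_n\in\mathcal L_n$, and
$$E_{P_0}e^{sU_n}\le(1+C')e^{sn(E_{P_0}u+\delta)}.$$
Hence $\Phi_n(sU_n)\ge s\delta n-O(1)$, and so $I_\varepsilon\ge s\delta>0$. ∎

The procedure evaluates the scores on disjoint blocks, adds noise once per block, and runs a CUSUM on the results. Write $U^{(i)}$ for the sliding sum of $u_i$.

> **Algorithm 1: DP-BLOCK-CUSUM**
>
> **Input:** a threshold $b$; a number $r>1$ with its constants $\ell,C$ from (A1) for $P_0$; a block length $B>\max\{\ell,1\}$.
>
> Set $S_0=0$ and $\kappa=\log\dfrac{2BC}{1-r^{-2}}$. For $j=1,2,\dots$:
>
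> 1. Compute $G_j=\max_{i\le B}U^{(i)}_{B-\ell}(X_{(j-1)B+1},\dots,X_{jB-\ell})$.
> 2. Draw $Z_j\sim\mathrm{Lap}(1)$ and set $\xi_j=(G_j+Z_j)/r-\kappa$.
> 3. Update $S_j=\max\{S_{j-1},0\}+\xi_j$.
> 4. If $S_j\ge b$, toss a fair coin. On heads, stop and output $\mathcal T=jB$.

The coin keeps the probability of surviving a block at least $1/2$. We use this to control the state of the process given that no alarm has occurred.

**Theorem 1** (Privacy). The stopping time $\mathcal T$ is $\varepsilon$-DP. This remains true if the statistics $S_1,S_2,\dots$ are also published.

*Proof.* Changing one entry affects at most one $G_j$. It changes that $G_j$ by at most $\varepsilon$, because a maximum of $\varepsilon$-Lipschitz functions is $\varepsilon$-Lipschitz. By the Laplace mechanism [7], the sequence $(G_j+Z_j)_{j\ge1}$ is $\varepsilon$-DP. Everything else is post-processing. ∎

**Theorem 2** (ARL). For every $b>0$, $\mathbf E_\infty\mathcal T\ge Be^b/2\ge e^b$.

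*Proof.* We have $\mathbf E_\infty e^{G_j}\le B$ and $Ee^{Z_j/r}=(1-r^{-2})^{-1}$. Apply (A1) to the functions $e^{G_j/r}$. It shows that the exponential of a sum of $J$ consecutive increments $\xi_j$ has mean at most $2^{-J}$.

The statistic $S_j$ is the largest such sum ending at $j$. Therefore
$$\mathbf P_\infty(S_j\ge b)\le\sum_{J\ge1}2^{-J}e^{-b}=e^{-b}.$$
It follows that $\mathbf E_\infty\mathcal T\ge B\sum_{j\ge0}(1-je^{-b})^+\ge Be^b/2$. ∎

Let $\mathcal T_\gamma$ denote the procedure with $b=\log\gamma$ and $B=\lceil\sqrt b\,\rceil$. We let $r=r_\gamma\downarrow1$ slowly enough that $\ell+\kappa=o(B)$. None of these choices involves $P_1$.

**Theorem 3** (Delay). Under the standing assumptions, as $\gamma\to\infty$,
$$\mathrm{CADD}(\mathcal T_\gamma)\le(1+o(1))\frac{\log\gamma}{I_\varepsilon}.$$
If the change is uniform, the same bound holds for $\mathrm{WADD}(\mathcal T_\gamma)$.

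*Proof.* Fix $0<\delta<I_\varepsilon/4$. Choose a listed score $u=u_i$, with window $m$, such that $E_{P_1}u\ge I_\varepsilon-\delta$. For large $\gamma$ we have $i\le B$. The constants $c,c_1,c_2$ below do not depend on $\gamma$ or $\tau$.

Let $\ell_1$ be the gap in (A3), and let $\sigma$ be the first multiple of $B$ with $\sigma\ge\tau+\ell_1$. Consider the $J$ blocks following $\sigma$, and put $n=JB$. Summing over these blocks gives
$$\sum\xi_j\ge\frac1r\Big[U_n(X_{\sigma+1:\sigma+n})-J(\ell+m)\|u\|_\infty+\sum Z_j\Big]-J\kappa .$$
Let $\mathcal E_n$ be the event that $U_n\ge n(I_\varepsilon-2\delta)$ and $\sum Z_j\ge-\delta n$. For large $\gamma$, uniformly in $J$, this event implies $\sum\xi_j\ge n(I_\varepsilon-4\delta)$.

Lemma 2 and (A3) bound the probability that the first condition in $\mathcal E_n$ fails. The second fails with probability at most $(4/3)^Je^{-\delta n/2}$. Thus, for large $\gamma$,
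$$\mathbf P_\tau(\mathcal E_n^c\mid\mathcal F_\tau,\mathcal T_\gamma>\tau)\le c_1e^{V_\tau-cn}.$$
Let $n^*$ be the last multiple of $B$ at which $\mathcal E_n$ fails, with $n^*=0$ if there is none. Summing the tail bound shows that the conditional mean of $n^*$ is at most $c_2(1+V_\tau)$.

The CUSUM statistic is at least $b$ at every block end $\sigma+n$ with $n>\max\{n^*,\,b/(I_\varepsilon-4\delta)\}$. The coin needs two tosses on average. Hence
$$\mathbf E_\tau[\mathcal T_\gamma-\tau\mid\mathcal F_\tau,\mathcal T_\gamma>\tau]\le\frac b{I_\varepsilon-4\delta}+3B+\ell_1+c_2(1+V_\tau).\tag{6}$$
For a uniform change the term $V_\tau$ is absent, and letting $\delta\downarrow0$ proves the WADD bound.

For CADD it remains to bound $v_t=\mathbf E_\infty[V_t\mid\mathcal T_\gamma>t]$. Alarms occur only at block ends, and each block is survived with conditional probability at least $1/2$. The drift condition therefore gives
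$$v_{jB}\le2\Big(\rho^Bv_{(j-1)B}+\frac\beta{1-\rho}\Big),\qquad v_{jB+s}\le v_{jB}+\frac\beta{1-\rho}\quad(0\le s<B).$$
Once $\rho^B\le1/4$, the numbers $v_t$ are bounded uniformly in $t$ and $\gamma$. Averaging (6) completes the proof. ∎

We now turn to the lower bound. Its main ingredient is a strong converse for private tests. The difficulty is that the intermediate law $Q$ need not be ergodic or mixing, so we have no direct law of large numbers for its likelihood ratio. The scores of Lemma 4 supply the concentration we need.

**Lemma 5** (Strong converse). Fix $\eta>0$. Let $\phi_n$ be functions of $n$ rows with values in $[0,1]$ such that
$$\phi_n(x)\le e^{\varepsilon d(x,y)}\phi_n(y)\ \text{ for all }x,y,\qquad E_{P_0}\phi_n\le e^{-n(I_\varepsilon+\eta)}.$$
Then $E_{P_1}\phi_n\to0$, uniformly over all such functions.

*Proof.* Fix $0<\delta<\eta^2$. Choose a stationary coupling of $X\sim P_1$ and $Y\sim Q$ with
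$$H(Q\|P_0)+\varepsilon E\,d(X_1,Y_1)\le I_\varepsilon+\delta.$$
Define
$$\Lambda_n=\log\frac{dQ^{(n)}}{dP_0^{(n)}}(Y_{1:n}),\qquad \zeta_n=\frac{\Lambda_n+\varepsilon d(X_{1:n},Y_{1:n})}n .$$
Then $\limsup E\zeta_n\le I_\varepsilon+\delta$.

Choose a score $u$ with $E_{P_1}u\ge I_\varepsilon-\delta$. Since $U_n$ is $\varepsilon$-Lipschitz,
$$n\zeta_n\ge U_n(X)-\big(U_n(Y)-\Lambda_n\big).$$
We have $Ee^{U_n(Y)-\Lambda_n}\le E_{P_0}e^{U_n}\le1$, so $E(U_n(Y)-\Lambda_n)^+\le1$. Also, $U_n(X)/n\to E_{P_1}u$ in $L^1$ by the ergodic theorem. Therefore $E(\zeta_n-I_\varepsilon+\delta)^-\to0$.

Combining this with the bound on $E\zeta_n$ gives $\limsup E(\zeta_n-I_\varepsilon+\delta)^+\le2\delta$. By Markov's inequality,
$$\limsup_n P(\zeta_n>I_\varepsilon+\sqrt\delta)\le2\sqrt\delta.$$
A change of measure and the hypothesis on $\phi_n$ now yield
$$E_{P_0}\phi_n\ge E[\phi_n(Y)e^{-\Lambda_n}]\ge E[\phi_n(X)e^{-n\zeta_n}]\ge e^{-n(I_\varepsilon+\sqrt\delta)}\big(E_{P_1}\phi_n-P(\zeta_n>I_\varepsilon+\sqrt\delta)\big).$$
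Thus $E_{P_1}\phi_n\le2\sqrt\delta+o(1)$, where the $o(1)$ does not depend on $\phi_n$. Let $\delta\downarrow0$. ∎

**Theorem 4** (Lower bound). Under the standing assumptions, every $\varepsilon$-DP stopping time with $\mathrm{ARL}(\mathcal T)\ge\gamma$ satisfies
$$\mathrm{CADD}(\mathcal T)\ge(1-o(1))\frac{\log\gamma}{I_\varepsilon}.$$
The $o(1)$ does not depend on $\mathcal T$. Condition (A1) for $P_1$ is not needed here.

*Proof.* Fix $\delta\in(0,1)$ and put $n=\lfloor(1-\delta)\log\gamma/I_\varepsilon\rfloor$.

**Step 1: choosing the change-point.** We adapt an averaging argument of Lai [5]. Take $N$ with $\mathbf E_\infty(\mathcal T\wedge N)\ge\gamma/2$, and set
$$a_t=\mathbf P_\infty(\mathcal T\le t+n\mid\mathcal F_t,\mathcal T>t).$$
At most $n$ values of $t$ satisfy $t<\mathcal T\le t+n$, so $\sum_{t<N}\mathbf E_\infty[a_t\mathbf 1\{\mathcal T>t\}]\le n$.

The numbers $s_t=\mathbf E_\infty[V_t\mathbf 1\{\mathcal T>t\}]$ satisfy $s_{t+1}\le\rho s_t+\beta\,\mathbf P_\infty(\mathcal T>t)$. Hence $\sum_{t<N}s_t\le M\,\mathbf E_\infty(\mathcal T\wedge N)$, where $M=(\mathbf E_\infty V_0+\beta)/(1-\rho)$.

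Since $\mathbf E_\infty(\mathcal T\wedge N)=\sum_{t<N}\mathbf P_\infty(\mathcal T>t)$, some $\tau<N$ with $\mathbf P_\infty(\mathcal T>\tau)>0$ satisfies
$$\mathbf E_\infty\Big[\frac{\gamma a_\tau}{2n}+\frac{V_\tau}M\ \Big|\ \mathcal T>\tau\Big]\le2.$$
Given $\mathcal T>\tau$, with probability at least $1-\delta$ the past therefore satisfies
$$a_\tau\le\frac{4n}{\delta\gamma},\qquad V_\tau\le\frac{2M}\delta.\tag{7}$$
This probability is the same under $\mathbf P_\tau$.

**Step 2: reduction to a test.** Fix a past satisfying (7), with observations $x$. For an array $y$ of $n$ new rows, define
$$\phi(y)=\frac{\mathbf P(\tau<\mathcal T\le\tau+n\mid x,y)}{\mathbf P(\mathcal T>\tau\mid x)}.$$
The denominator does not depend on $y$. Definition 1 therefore gives $\phi(y)\le e^{\varepsilon d(y,y')}\phi(y')$.

Let $r=1/(1-\delta/2)$, and let $\ell$ be the larger of the gaps in (A2) and (A3). Define $\psi$ from $\phi$ by overwriting the first $\ell$ rows of $y$ with fixed values. Then $\psi$ obeys the same ratio bound, and
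$$e^{-\varepsilon K\ell}\psi\le\phi\le e^{\varepsilon K\ell}\psi.$$
By (A2), $a_\tau\ge c\,e^{-\varepsilon K\ell-V_\tau}(E_{P_0}\psi)^r$. Together with (7), this gives, for large $\gamma$,
$$E_{P_0}\psi\le O\big((n/\gamma)^{1/r}\big)\le e^{-nI_\varepsilon(1+\delta/4)}.$$
Lemma 5 shows that $E_{P_1}\psi=o(1)$, uniformly in the rule and the past. By (A3),
$$\mathbf P_\tau(\mathcal T\le\tau+n\mid\mathcal F_\tau,\mathcal T>\tau)\le Ce^{\varepsilon K\ell+2M/\delta}(E_{P_1}\psi)^{1/2}=o(1).$$
Hence $\mathrm{CADD}(\mathcal T)\ge n(1-\delta-o(1))$. Let $\delta\downarrow0$. ∎

Theorems 1–4 together give the main result.

**Theorem 5** (Optimal private delay). Fix $K$ and $\varepsilon>0$. Under the standing assumptions, $0<I_\varepsilon\le\varepsilon K$, and as $\gamma\to\infty$,
$$\boxed{\ \inf_{\substack{\mathcal T\ \varepsilon\text{-DP}\\ \mathrm{ARL}(\mathcal T)\ge\gamma}}\mathrm{CADD}(\mathcal T)=(1+o(1))\,\frac{\log\gamma}{I_\varepsilon(P_1\|P_0)}\ }$$
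If the change is uniform, the same holds for WADD. The infimum includes rules that know $P_1$. It is attained asymptotically by $\mathcal T_\gamma$, which depends only on $P_0$, $\varepsilon$ and $\gamma$.

**Remark 1.** The $o(1)$ term depends on $P_1$, and we make no efficiency claim for the universal list of scores. If $P_1$ belongs to a known finite family, one score per member gives a delay within any prescribed factor $1+\delta$ of the optimum. Each such score comes from the finite convex program (5).

## IV. Consequences and Examples

We now evaluate $I_\varepsilon$ analytically in several settings. Write $I=H(P_1\|P_0)$ for the non-private information number. Taking $Q=P_1$ shows that $I_\varepsilon\le I$.

### A. Rows That Are Independent over Time

**Proposition 1.** If the rows are i.i.d. with laws $f_0$ and $f_1$, then
$$I_\varepsilon=\inf_q\{\mathrm{KL}(q\|f_0)+\varepsilon W(f_1,q)\}.$$
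If the streams are also independent and $A$ is the affected set, then
$$I_\varepsilon=\sum_{k\in A}\inf_q\{\mathrm{KL}(q\|f_{0,k})+\varepsilon\,\mathrm{TV}(f_{1,k},q)\}.$$

*Proof.* Let $Q$ be stationary with one-row marginal $q$. Since $P_0$ is a product law, $H(Q\|P_0)\ge\mathrm{KL}(q\|f_0)$. Also $\bar d(P_1,Q)\ge W(f_1,q)$. Both are equalities for i.i.d. $Q$. The same argument across streams gives the second formula. ∎

The second case is the model of [1]. Let $\Delta_{\max}$ bound the oscillation of each stream's log-likelihood ratio, and let $I_{\rm tot}$ be the total Kullback–Leibler information of the affected streams. The delay guarantee in [1] is
$$(1+o(1))\frac{\log\gamma}{\min\{\varepsilon/(2\Delta_{\max}),1\}\,I_{\rm tot}}.$$
The joint log-likelihood ratio multiplied by $\min\{\varepsilon/\Delta_{\max},1\}$ is a score, by Jensen's inequality. So for $\varepsilon\le\Delta_{\max}$, the optimal delay is asymptotically at most half of that guarantee. The case $K=1$ gives the first-order lower bound asked for in [2].

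### B. Strong Privacy and Free Privacy

**Proposition 2.**

(a) $I_\varepsilon/\varepsilon\to\bar d(P_1,P_0)$ as $\varepsilon\downarrow0$.

(b) Let $\mathcal X$ be finite, and let $P_0,P_1$ be Markov chains with positive transition matrices $p_0,p_1$. For rows $x,y,z$, put
$$L_{x,z}(y)=\log\frac{p_1(x,y)p_1(y,z)}{p_0(x,y)p_0(y,z)}.$$
Then $I_\varepsilon=I$ if and only if $L_{x,z}\in\mathcal L_1$ for all $x,z$.

*Proof.* (a) Taking $Q=P_0$ gives $I_\varepsilon\le\varepsilon\bar d(P_1,P_0)$. Conversely, choose stationary couplings $\lambda_\varepsilon$ of $P_1$ and $Q_\varepsilon$ with
$$H(Q_\varepsilon\|P_0)+\varepsilon E_{\lambda_\varepsilon}d(X_1,Y_1)\le I_\varepsilon+\varepsilon^2.$$
Then $H(Q_\varepsilon\|P_0)\to0$. Consider any weak limit of $\lambda_\varepsilon$ in the compact space used in Lemma 4. By (4), its second marginal $Q$ has $H(Q\|P_0)=0$. Since $I_1(Q\|P_0)\le H(Q\|P_0)$, the positivity statement of Lemma 4 forces $Q=P_0$. Lower semicontinuity of $d$ now gives $\liminf I_\varepsilon/\varepsilon\ge\bar d(P_1,P_0)$.

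(b) Suppose the condition holds. Fix rows $x_0,x_{n+1}$ and put
$$g(x_{1:n})=\sum_{t=0}^n\log\frac{p_1(x_t,x_{t+1})}{p_0(x_t,x_{t+1})}.$$
Then $g\in\mathcal L_n$, and $g$ differs from the log-likelihood ratio by $O(1)$. So $\Phi_n(g)=nI+O(1)$, and Lemma 4 gives $I_\varepsilon=I$.

Otherwise, $L_{x,z}(y)-L_{x,z}(y')=\varepsilon+a$ for some $a>0$ and some rows with $d(y,y')=1$. Sample $2n+1$ rows from $P_1$. Whenever the pattern $(x,y,z)$ is centered at an even time, independently replace $y$ by $y'$ with probability $s$.

The odd rows are unchanged. Given the odd rows, the even rows are independent, both under the modified law and under $P_0$. Let $\pi>0$ be the stationary $P_1$-probability of the pattern. The chain rule shows that the relative entropy changes by $n\pi(-s(\varepsilon+a)+O(s^2))$. The transport cost is $n\pi s\varepsilon$. For small $s$, inequality (3) and Lemma 4 give $I_\varepsilon<I$. ∎

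### C. Examples Where the Likelihood Ratio Misleads

**Example 1** (Redundant sensors). Let the rows be i.i.d. Stream 1 changes from Bernoulli$(a_0)$ to Bernoulli$(a_1)$, where $0<a_0<a_1<1$. Every other stream copies stream 1, with independent errors of probability $\eta<1/2$.

The joint likelihood ratio depends only on stream 1. By Theorem 4 with $K=1$, any private rule that sees the data only through this ratio has delay at least
$$(1-o(1))\frac{\log\gamma}{\varepsilon(a_1-a_0)}.$$

In contrast, $I_\varepsilon\to I$ as $K\to\infty$, for every fixed $\varepsilon$. To prove this, let $\bar x$ be the average of a row and set
$$s=\log\frac{a_1(1-a_0)}{a_0(1-a_1)},\qquad g=s\min\Big\{1,\Big(\frac{\bar x-\eta}{1-2\eta}\Big)^+\Big\}.$$
For $K\ge s/(\varepsilon(1-2\eta))$ we have $g\in\mathcal L_1$, so $g-\log E_{f_0}e^g$ is a score. As $K\to\infty$, the bounded quantity $g-sx^1$ tends to zero in probability under both laws. The mean of the score thus tends to $sa_1-\log(1-a_0+a_0e^s)=I$.

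**Example 2** (A slowly switching device). Let $K=1$. A symmetric binary chain changes its switching probability from $p$ to $2p$. Then $I\sim(2\log2-1)p$ as $p\to0$.

Every score $u$ with window two has mean at most $\varepsilon p/2$. This covers every score obtained by truncating or rescaling the one-step log-likelihood ratio. Indeed, comparing $010$ with $000$, and $101$ with $111$, gives
$$u(0,1)+u(1,0)-u(0,0)-u(1,1)\le\varepsilon.$$
Thus $E_{P_1}u-E_{P_0}u\le\varepsilon p/2$, while $E_{P_0}u\le0$ by Jensen's inequality.

Nevertheless, $I_\varepsilon/I\to1$ as $p\to0$, for every fixed $\varepsilon$. Fix $L>0$ and put $n=\lceil L/p\rceil$. Let $N(x)$ count the switches of $x$, and define
$$g(x)=\min_y\{N(y)\log2+\varepsilon d(x,y)\}.$$
Then $g\in\mathcal L_n$ and $0\le g\le N\log2$, so $E_{P_0}e^g\le(1+p)^{n-1}\le e^L$.

If $y$ disagrees with $x$ throughout exactly $k$ runs of $x$, then $N(y)\ge N(x)-2k$. Hence $g(x)=N(x)\log2$ whenever all runs of $x$ have length at least $(2\log2)/\varepsilon$. Under $P_1$ this event has probability tending to one, and $N$ converges in law to Poisson$(2L)$. By Fatou's lemma,
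$$\liminf_{p\to0}\Phi_n(g)\ge L(2\log2-1).$$
The chain satisfies (A1) with $\ell=0$ and $C=2$ for every $r$, since each transition probability is at most twice the stationary probability. Lemmas 3 and 4 give $I_\varepsilon\ge(\Phi_n(g)-\log2)/n$. Letting $p\to0$ and then $L\to\infty$ proves the claim.

### D. The Value of a Trusted Fusion Center

Call a rule *distributed* if the streams communicate only through a public board, as follows. At each time, finitely many messages from a countable set are posted, in an order determined by the board. Each message depends only on the sender's own observations, the sender's private coins, and earlier messages. Public coin tosses are allowed. The board must be $\varepsilon$-DP at every time, and $\mathcal T$ must be a stopping time of the board.

**Proposition 3.** Let the rows be i.i.d. with laws $f_0,f_1$ before and after the change, and put $w=\sum_k\mathrm{TV}(f_{0,k},f_{1,k})$. Every distributed rule with ARL at least $\gamma$ has
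$$\mathrm{CADD}\ge(1-o(1))\frac{\log\gamma}{\varepsilon w+K^2\varepsilon^2/8}.$$
If $\varepsilon w>K^2\varepsilon^2/8$, some distributed rule that knows the marginals has ARL at least $\gamma$ and
$$\mathrm{CADD}\le(1+o(1))\frac{\log\gamma}{\varepsilon w-K^2\varepsilon^2/8}.$$

*Proof.* Given the data, the probability of a board factors over the streams. Fix the data and the board up to time $\tau$, and a possible continuation of the board for $n$ steps. As a function of the new data $y$, the probability of this continuation is $e^{G(y)}$, where $G(y)=\sum_kg_k(y^k)$. Privacy makes each $g_k$ an $\varepsilon$-Lipschitz function.

Coupling each stream separately gives $E_{P_1}G-E_{P_0}G\le\varepsilon nw$. Changing a row changes $G$ by at most $K\varepsilon$. The bounded-differences bound [18] therefore gives
$$\log E_{P_1}e^G\le E_{P_1}G+nK^2\varepsilon^2/8.$$
Jensen's inequality gives $\log E_{P_0}e^G\ge E_{P_0}G$. Summing over the continuations that raise an alarm, and averaging over the past, we obtain
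$$\mathbf P_\tau(\mathcal T\le\tau+n\mid\mathcal T>\tau)\le e^{n(\varepsilon w+K^2\varepsilon^2/8)}\,\mathbf P_\infty(\mathcal T\le\tau+n\mid\mathcal T>\tau).$$
The averaging in the proof of Theorem 4 supplies a $\tau$ for which the last probability is at most $2n/\gamma$. Taking $n=\lfloor(1-\delta)\log\gamma/(\varepsilon w+K^2\varepsilon^2/8)\rfloor$ proves the lower bound.

For the upper bound, let $g=\varepsilon\sum_k\mathbf 1\{f_{1,k}(x^k)>f_{0,k}(x^k)\}$. By Hoeffding's lemma, $g-\log E_{f_0}e^g$ is a score with mean at least $\varepsilon w-K^2\varepsilon^2/8$. Each stream posts its own part of the block sum of $g$, plus $\mathrm{Lap}(1)$ noise, rounded down. The proofs of Theorems 2 and 3 then apply to this single score, with $\ell=0$, $K$ noise terms per block, and $\kappa=\log2-K\log(1-r^{-2})$. Rounding costs at most $K=o(B)$ per block. ∎

For i.i.d. rows, $\bar d(P_1,P_0)=W(f_1,f_0)$. By Propositions 2(a) and 3, forgoing a trusted center multiplies the first-order delay by a factor that tends to $W(f_1,f_0)/w$ as $\varepsilon\downarrow0$. This ratio equals one for independent streams. It is infinite when the change affects only the dependence between streams.

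## V. Conclusion

For a fixed number of stationary ergodic streams satisfying (A1)–(A3), the optimal private detection delay is asymptotic to $\log\gamma/I_\varepsilon$. The constant combines relative entropy rate with Ornstein's distance, and a block CUSUM attains it without knowledge of the post-change law. Under dependence, optimal private statistics can differ sharply from truncated likelihood ratios.

Three questions remain open here: the efficient computation of near-optimal scores for many dependent streams, the exact distributed rate at fixed $\varepsilon$, and the optimal delay when the affected streams must also be identified.
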